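# Limits of Rotation based Subspace Balancing for Inner Product Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantization based inner product search cuts each vector of $\mathbb R^d$ into $K$ blocks of length $l$. The main error bound of Guo, Kumar, Choromanski and Simcha is strongest when each database vector has the same norm in all blocks. We study how closely the best rotation can achieve this for a worst-case database of $n$ vectors. Exact balance can be guaranteed up to $n=\Theta(\min\{d,l^2\})$ and no further. The threshold is asymptotic to $d$ when $K\ll l$, and to $l^2/2$ when $1\ll l\ll K$. If $K\ge4$, a fixed fraction (at most half) of the coordinates is zero-padding, and $n$ exceeds a constant multiple of $l^2$, the optimal relative imbalance is $\Theta(\min\{K,\sqrt{L/l}+L/l\})$ with $L=\log(n/l^2)$. Without padding, and above a constant multiple of the threshold, our bounds on the two-sided imbalance match outside one window, where they differ by a factor $O(\sqrt{\log K})$.

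## 1 Introduction

In Maximum Inner Product Search (MIPS), a database $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ is preprocessed so that a vector with large $q^Tx$ can be found quickly for a query $q$. The QUIP method of Guo et al. [1] writes $x=[x^{(1)};\dots;x^{(K)}]$ with blocks of length $l=d/K$, quantizes each block, and estimates $q^Tx$ by $K$ table lookups.

Its analysis depends on how the norm is spread over the blocks. A vector is *$\eta$-balanced* if
$$\|x^{(k)}\|^2\le\Big(\frac1K+1-\eta\Big)\|x\|^2\qquad\text{for all }k.$$
The concentration bound [1, Thm. 4.2] requires this of every centered database vector, and its exponent is divided by $1+K(1-\eta)$. Rotations and zero-padding preserve inner products, so both can be used to improve $\eta$. Guo et al. use random transformations. The database is known in advance, however, and the rotation could be chosen for it.

We show how much this choice can gain. We construct rotations by recursively splitting the space into two overlapping parts (Sec. 3). They balance every vector *exactly* for up to $\Theta(\min\{d,l^2\})$ vectors, which is optimal. For larger databases we find the optimal order of the imbalance with padding, and nearly do so without it (Sec. 4). This determines the best worst-case order of the factor $1+K(1-\eta)$, and shows that the random Hadamard guarantee in [1] fails for short blocks (Sec. 5).

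Throughout, $d=Kl$ and $K\ge2$. A rotation is any orthogonal matrix, and $\|\cdot\|$ is the Euclidean or operator norm. The signs $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\lesssim_\delta$ allows dependence on $\delta$.

## 2 Related works

Product codes were brought to nearest neighbor search by Jégou et al. [2]. Optimized product quantization [3] learns a rotation to reduce average distortion, with no balance guarantee for individual vectors. The standard guarantee of that kind comes from a uniformly random rotation [4]. A union bound gives relative imbalance $O(\sqrt{\log(nK)/l}+\log(nK)/l)$.

The closest earlier results concern *one* block. The rank bounds of Barvinok [5] and Pataki [6] give a linear map into about $\sqrt{2n}$ dimensions that preserves $n$ norms exactly. Larsen and Nelson [7] and Alon and Klartag [8] proved lower bounds for approximate dimension reduction. It was conjectured in [7] that $O(\epsilon^{-2}\log(2+\epsilon^2N))$ dimensions suffice for $N$ points. We recall a 2026 preprint of Jain [9] settling this, but were not able to consult it. A single block in our Theorem 4.2 gives the same bound. We claim no novelty for that consequence, and Lemma 7.1 may overlap with that work. Our problem requires $K$ good maps at once, which together form an isometry with little or no spare dimension.

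Two special cases have other relatives. The case $l=1$ is close to representing Gram matrices by uniformly bounded functions [10, 11]. For $K=2$ and $d$ a power of two, the Borsuk–Ulam theorem for Grassmannians in [12] balances $d-1$ vectors exactly, which matches our upper bound.

Several ideas in the proofs are borrowed. Recursive splitting comes from multicolor discrepancy [13]. The extreme point count is that of [5, 6], and our connectivity argument is related to Larman and Rogers [14]. The matrix rounding step adapts the partial coloring methods of Rothvoss [15] and Eldan and Singh [16].

## 3 Balancing by recursive splitting

We build a binary tree. Each node has a Euclidean space, images of the database vectors in it, and a number $k$ of blocks. The root has the span of $X$ and all $K$ blocks.

To split a node, choose a symmetric matrix $0\preceq M\preceq I$ on its space and a proportion $p$. One child receives $pk$ blocks, the range of $M$, and the vectors $M^{1/2}x_i$. The other receives $(1-p)k$ blocks, the range of $I-M$, and the vectors $(I-M)^{1/2}x_i$.

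**Lemma 3.1.** *Suppose every leaf with $k$ blocks has dimension at most $kl$. Then some rotation of $\mathbb R^d$ gives each $x_i$ the same total squared norm on the blocks of each leaf as its image in that leaf.*

*Proof.* Since $\|M^{1/2}x\|^2+\|(I-M)^{1/2}x\|^2=\|x\|^2$, the map from the root to the direct sum of the leaves is a linear isometry. Embed each leaf isometrically in its blocks, and extend the resulting map to a rotation. ∎

Call an eigenvalue *fractional* if it lies in $(0,1)$. Suppose a node has dimension $r$, and $M$ has trace $pr$ and at most $f$ fractional eigenvalues. Then the children have dimensions at most
$$pr+f\qquad\text{and}\qquad(1-p)r+f.\tag{1}$$
The excess $f$ is shared among all the blocks of a child, so splits near the root cost little. In the next two lemmas, $x_1,\dots,x_n\in\mathbb R^r$ and $p\in(0,1)$ are arbitrary, and $M$ satisfies $0\preceq M\preceq I$.

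### 3.1 Exact splits

**Lemma 3.2.** *Let $f$ be a positive integer with $n<f(f+3)/2$.*

*(a) Some $M$ with trace $pr$ and at most $f$ fractional eigenvalues satisfies $x_i^TMx_i=p\|x_i\|^2$ for all $i$.*

*(b) Some $M$ satisfies $x_i^TMx_i=\|x_i\|^2/2$ for all $i$, with both $M$ and $I-M$ of rank at most $(r+f)/2$.*

Part (b) halves the excess in (1), which gives the sharp constant in Theorem 4.1.

### 3.2 Approximate splits

**Lemma 3.3.** *(a) For every real $f\ge1$, some $M$ with trace $pr$ and at most $f$ fractional eigenvalues satisfies, for all $i$,*
$$\big|x_i^TMx_i-p\|x_i\|^2\big|\lesssim\sqrt{\frac{\log(e+n/f^2)}{f}}\;\|x_i\|^2.$$

*(b) If $pr$ is an integer, some orthogonal projection $M$ of rank $pr$ satisfies, for all $i$,*
$$\big|x_i^TMx_i-p\|x_i\|^2\big|\lesssim\sqrt{\frac{\log(e+n/r)}{r}}\;\|x_i\|^2.$$

## 4 Theoretical analysis

We now state the main results. Their proofs, and those of Lemmas 3.2 and 3.3, are in the appendix.

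**Definition 4.1.** For a rotation $O$ and $x\ne0$, let $y_k(x)=K\|(Ox)^{(k)}\|^2/\|x\|^2-1$. For $0\le\delta\le1/2$, define
$$\beta^+_\delta(n)=\sup_X\min_O\max_{x\in X,\,k}y_k(x),\qquad \beta_\delta(n)=\sup_X\min_O\max_{x\in X,\,k}|y_k(x)|.$$
The suprema are over sets of at most $n$ nonzero vectors spanning at most $(1-\delta)d$ dimensions.

Thus $\delta$ is the fraction of zero-padding, and $\delta=0$ allows every database. The one-sided imbalance $\beta^+$ corresponds to $K(1-\eta)$ in [1]. Clearly $\beta_\delta^+\le\beta_\delta\le K$. Since $\sum_ky_k(x)=0$, the two imbalances vanish together. Put
$$n_0=\min\{d,l^2\},\qquad\Psi(t)=\min\Big\{K,\ \sqrt{\frac{\log(e+t)}{l}}+\frac{\log(e+t)}{l}\Big\}.$$
In this notation, a random rotation guarantees $O(\Psi(nK))$.

**Theorem 4.1.** *Let $n^*$ be the largest $n$ for which any $n$ vectors in $\mathbb R^d$ can be made $1$-balanced by one rotation. Then*
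$$\lfloor n_0/8\rfloor\le n^*\le\min\Big\{d-K+1,\ \frac{l(l+3)}2-1\Big\}.$$
*Moreover:*

1. *$n^*=(1-o(1))d$ if $K/l\to0$.*
2. *$n^*=(1+o(1))l^2/2$ if $l\to\infty$ and $K/l\to\infty$.*
3. *$n^*=l(l+3)/2-1$ if $K$ is a power of two and $K\ge l(l+1)/2$.*

For comparison, copying the span of the database into every block handles only $l$ vectors. Taking Gram matrices of the blocks also gives a decomposition: every $n\times n$ correlation matrix is the unweighted average of $\lceil\sqrt{8n}\rceil$ correlation matrices of rank at most $\lceil\sqrt{8n}\rceil$.

Padding removes the obstruction at $n\approx d$ and leaves the one at $n\approx l^2$.

**Theorem 4.2.** *There is an absolute constant $c_0$ such that the following holds for $K\ge4$ and $0<\delta\le1/2$. If $n\le\delta^2l^2/6$, then $\beta_\delta(n)=0$. If $n\ge c_0l^2$, then*
$$\Psi(n/l^2)\lesssim\beta_\delta^+(n)\le\beta_\delta(n)\lesssim_\delta\Psi(n/l^2).$$
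*The last inequality holds for every $n$.*

**Theorem 4.3.** *For every $K\ge2$ and every $n$, we have $\beta_0(n)\lesssim\Psi(n/l)$. There is an absolute constant $c_0$ such that, for $n\ge c_0n_0$,*
$$\beta_0(n)\gtrsim\Psi(n/n_0)\qquad\text{and}\qquad\beta_0^+(n)\gtrsim1/\sqrt l.$$

The imbalance therefore rises from zero to $\Omega(1/\sqrt l)$ within a constant factor in $n$. Since $n_0/l=\min\{K,l\}$, the two bounds on $\beta_0$ match if $K$ or $l$ is bounded, or if $n\ge n_0\min\{K,l\}$. In the remaining window they differ by $O(\sqrt{\log\min\{K,l\}})$. We have not closed this gap.

## 5 Consequences for quantization based search

**The concentration bound.** Theorem 4.3 and inequality (4) in the appendix give, for all $n$,
$$1+\beta_0^+(n)\asymp\min\Big\{K,\ 1+\frac{\log n}{l}\Big\}.$$
This is the best worst-case order of the factor $1+K(1-\eta)$ in [1, Thm. 4.2].

**Random rotations.** If $n\ge c_0d^2$, then $\Psi(n/n_0)\asymp\Psi(nK)$. For databases this large, choosing the rotation improves the worst-case two-sided imbalance of a random one by at most a constant factor.

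**Random Hadamard transforms.** Theorem 8.1 of [1] asserts $\eta$-balance with probability at least $1-2de^{-(1-\eta)^2K^2/2}$. Take $l=1$ and let $n=K=d$ be a large power of two. A union bound would give $\beta_0^+(d)\lesssim\sqrt{\log d}$, whereas $\beta_0^+(d)\gtrsim\log d$. The assertion is therefore false in this range, and no other distribution on rotations can satisfy it.

**An example.** The ImageNet database of [1] has $1000$ vectors in dimension $1025$. With $K=8$, condition (2) below holds for $f=44$ and $l=163$. Padding to dimension $1304$ thus permits exact balance, whatever the vectors are.

## 6 Conclusion

One rotation can exactly balance any $\Theta(\min\{d,l^2\})$ vectors, and this order is optimal. With a fixed fraction of padding and $K\ge4$, we also found the optimal order of the imbalance for $n\ge c_0l^2$. These results concern the balance parameter of [1]. They are not lower bounds on retrieval accuracy, and we have not addressed running time. It remains open whether the upper bound in Theorem 4.1 is always attained, and whether $\beta_0(n)\lesssim\Psi(n/n_0)$ throughout the window left by Theorem 4.3.

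## 7 Appendix

### 7.1 Exact splits - proof of Lemma 3.2

Let $\mathcal S$ be the set of $0\preceq M\preceq I$ with $x_i^TMx_i=p\|x_i\|^2$ for all $i$. It is compact and convex, and contains $pI$.

Suppose $M\in\mathcal S$ has more than $f$ fractional eigenvalues. The symmetric matrices supported on the span of the corresponding eigenvectors form a space of dimension at least $(f+1)(f+2)/2\ge n+2$. Those $\Delta$ with all $x_i^T\Delta x_i=0$ form a subspace of dimension at least two. For each of them, $M\pm s\Delta\in\mathcal S$ when $s$ is small.

**(a)** Some nonzero such $\Delta$ has trace zero. Hence any extreme point of $\mathcal S\cap\{\operatorname{tr}M=pr\}$ has at most $f$ fractional eigenvalues.

**(b)** Let $p=1/2$ and define the closed sets
$$\mathcal F_1=\{M\in\mathcal S:\operatorname{rank}M\le\tfrac{r+f}2\},\qquad\mathcal F_2=\{M\in\mathcal S:\operatorname{rank}(I-M)\le\tfrac{r+f}2\}.$$
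The two ranks sum to $r$ plus the number of fractional eigenvalues. So every face of $\mathcal S$ of dimension at most one lies in $\mathcal F_1\cup\mathcal F_2$. By the symmetry $M\mapsto I-M$, both sets are nonempty.

If a face meets $\mathcal F_j$, then it has an extreme point in $\mathcal F_j$. Indeed, in a positive combination of positive semidefinite matrices, no term has larger rank than the sum.

Choose a face $F$ of least dimension that meets both sets, allowing $F=\mathcal S$. Suppose $\dim F\ge2$. For a unit vector $\theta$ parallel to $F$, let $F_\theta$ be the proper face of $F$ that maximizes $\langle\theta,\cdot\rangle$. Let $\Theta_j$ be the set of $\theta$ for which $F_\theta$ meets $\mathcal F_j$.

The sets $\Theta_j$ are closed by compactness. They cover the sphere because each $F_\theta$ has an extreme point. They are nonempty because each extreme point of $F$ lies in some $F_\theta$. The sphere is connected, so they intersect. This contradicts the minimality of $F$.

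Thus $F$ is a point or a segment. It is covered by the closed sets $\mathcal F_1,\mathcal F_2$ and meets both, so it contains a point of their intersection. ∎

### 7.2 Exact balance - proof of Theorem 4.1

**Construction.** Let $X$ span $m$ dimensions and let $f$ be as in Lemma 3.2. Suppose a node has dimension $r$ and its number of blocks $k$ is a power of two. Repeated use of Lemma 3.2(b) gives one-block leaves of dimension at most $f+(r-f)/k$. By Lemma 3.1, exact balance is possible if
$$K\text{ is a power of two and }\ \lfloor f+(m-f)/K\rfloor\le l.\tag{2}$$

In general, write $K$ as a sum of $s$ distinct powers of two. Split these groups off by Lemma 3.2(a), smallest first. The remainder always has more than $K/2$ blocks. By (1), each of the $s-1$ splits raises its dimension per block by at most $2f/K$.

With $\rho=m/K+2(s-1)f/K$, a group of $k$ blocks therefore has dimension at most $\rho k+f$. Its leaves have dimension at most $\rho+f$. We may take $f=\lfloor\sqrt{2n}\rfloor$, and $K\ge2^s-1$. Hence exact balance is possible if
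$$\frac mK+(1+\tau)\sqrt{2n}\le l,\qquad\tau=\min\Big\{\frac23,\frac{2\log_2K}K\Big\}.\tag{3}$$

Since $m\le n$, condition (3) holds for $n\le n_0/8$. For fixed $\epsilon>0$, it eventually holds for $n\le(1-\epsilon)d$ in case 1, and for $n\le(1-\epsilon)l^2/2$ in case 2. In case 3, apply (2) with $n=l(l+3)/2-1$ and $f=l$, noting that $n-l<K$.

**Obstruction.** For a rotation $O$, let $P_k$ be the orthogonal projection with $x^TP_kx=\|(Ox)^{(k)}\|^2$, and put $B_k=KP_k-I$. Then $x$ is exactly balanced if and only if all $x^TB_kx=0$.

Fix $1\le a\le l$ and set $b=K(l-a)+1$, so that $a+b\le d$. Take orthonormal vectors $u_1,\dots,u_a,v_1,\dots,v_b$. For $t>0$, consider the database
$$u_i,\qquad u_i+u_{i'}\ \ (i<i'),\qquad u_i+tv_j.$$
It has $a(a+1)/2+ab$ vectors. Exact balance forces $u_i^TB_ku_{i'}=0$ for all $i,i'$, and $|u_i^TB_kv_j|\le tK/2$.

Suppose this is possible for every $t>0$. By compactness, some rotation makes all these quantities zero. The $Ka$ vectors $\sqrt KP_ku_i$ and the $b$ vectors $v_j$ are then orthonormal. But $Ka+b=d+1$, a contradiction.

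The choices $a=1$ and $a=l$ give databases of sizes $d-K+2$ and $l(l+3)/2$ that cannot be balanced. ∎

### 7.3 Approximate splits - proof of Lemma 3.3

Besides standard concentration on the sphere and for Gaussian norms [18], we use three published results.

- **Šidák's inequality [17].** Under a centered Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities.
- **Gaussian concentration [18].** For a standard Gaussian vector $G$ and a closed set $A$, we have $\mathbb P(G\in A)\,\mathbb P(\operatorname{dist}(G,A)>s)\le e^{-s^2/4}$.
- **Partial coloring [19].** Let $z\in[0,1]^N$, $a_i\in\mathbb R^N$ and $\lambda_i\ge0$, with $\sum_ie^{-\lambda_i^2/16}\le N/16$. Some $z'\in[0,1]^N$ has at least $N/2$ coordinates in $\{0,1\}$ and satisfies $|a_i^T(z'-z)|\le\lambda_i\|a_i\|$ for all $i$.

**Lemma 7.1.** *There are absolute constants $\kappa>0$ and $r_0$ with the following property. Let $r\ge r_0$, let $x_1,\dots,x_n\in\mathbb R^r$ have norm at most one, and let $H$ be symmetric. Some symmetric $U$ with $\|U\|\le1$ and $\operatorname{tr}(HU)=0$ has at least $\kappa r$ eigenvalues in $\{-1,1\}$ and satisfies*
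$$|x_i^TUx_i|\le20\sqrt{\log(e+n/r^2)/r}\qquad\text{for all }i.$$

*Proof.* Give the symmetric matrices the Frobenius inner product, and let $G$ be standard Gaussian in this space. Let $\mathcal N$ be a $1/4$-net of the unit sphere of size at most $9^r$. Put $\lambda=5\sqrt{\log(e+n/r^2)}$ and
$$\mathcal K=\{V:\ |x_i^TVx_i|\le\lambda\ \text{ for all }i,\quad|u^TVu|\le3\sqrt r\ \text{ for all }u\in\mathcal N\}.$$
Every $V\in\mathcal K$ has $\|V\|\le6\sqrt r$. For any orthogonal projection $\Pi$ on the matrix space, $x^T(\Pi G)x$ has variance at most $\|x\|^4$. Šidák's inequality gives
$$\mathbb P(\Pi G\in\mathcal K)\ge(1-2e^{-\lambda^2/2})^n(1-2e^{-9r/2})^{9^r}\ge\tfrac12e^{-r^2/10^4}.$$

Let $j=\lfloor\kappa r\rfloor$ with $\kappa\le1/10$. The $r\times j$ matrices with orthonormal columns contain a $1/100$-net $\mathcal Q$ in operator norm of size at most $201^{rj}$. For $Q\in\mathcal Q$, let $\Pi_Q$ project onto
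$$\mathcal H_Q=\{V:\operatorname{tr}(HV)=0,\ Q^TVQ=0\}.$$
For large $r$, this space has dimension at least $0.49r^2$. Concentration shows that, except with probability $4e^{-cr^2}$,
$$\|G\|_F\le r,\qquad\|\Pi_QG\|_F\ge0.6r,\qquad\operatorname{dist}(\Pi_QG,\mathcal K\cap\mathcal H_Q)\le0.1r.$$
Here $c>0$ does not depend on $\kappa$. For small $\kappa$ and large $r_0$, a union bound lets us fix $G$ satisfying these inequalities for every $Q\in\mathcal Q$.

The point of $\mathcal K\cap\mathcal H_Q$ nearest to $\Pi_QG$ has inner product at least $0.6r\cdot0.5r$ with $G$. Multiply it by $4/\sqrt r$ and call the result $V_Q$. Then
$$V_Q\in\mathcal H_Q\cap\tfrac4{\sqrt r}\mathcal K,\qquad\|V_Q\|\le24,\qquad\langle G,V_Q\rangle\ge1.2\,r^{3/2}.$$

Let $U$ maximize $\langle G,U\rangle$ over $U\in\frac4{\sqrt r}\mathcal K$ with $\|U\|\le1$ and $\operatorname{tr}(HU)=0$. By Cauchy–Schwarz, $\langle G,U\rangle\le r^{3/2}$.

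Suppose $U$ has at most $j$ eigenvalues in $\{-1,1\}$. Their eigenvectors lie in the range of some $Q'$ with $j$ orthonormal columns. Choose $Q\in\mathcal Q$ within $1/100$ of $Q'$. Then $\|Q'^TV_QQ'\|\le48/100$.

Consider $U_s=U+s(V_Q-U)$. The compression of $V_Q-U$ to the $+1$ eigenspace of $U$ is negative definite. Its compression to the $-1$ eigenspace is positive definite. First-order eigenvalue perturbation gives $\|U_s\|\le1$ for small $s>0$. The other constraints hold by convexity, and $\langle G,U_s\rangle>\langle G,U\rangle$. This contradicts maximality. ∎

For Lemma 3.3, we may assume that the $x_i$ are unit vectors.

**Proof of (a).** Write $\varepsilon(t)=\sqrt{\log(e+n/t^2)/t}$. If $f<2r_0$, take a diagonal $M$ with trace $pr$ and at most one fractional eigenvalue. Its error is at most $1\lesssim\varepsilon(f)$.

Otherwise start from $M=pI$, and repeat the following step while $M$ has $\phi>f$ fractional eigenvalues. After exchanging the roles of $M$ and $I-M$ if needed, the spectral subspace $E$ for $(0,1/2]$ has dimension at least $\phi/2$. Let $H$ be the restriction of $M$ to $E$, and $P_E$ the projection onto $E$.

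Apply Lemma 7.1 in $E$ to $H$ and the vectors $H^{1/2}P_Ex_i$. Change the sign of $U$ if needed, so that $-1$ has multiplicity at least $\kappa\phi/4$. Replace $H$ by
$$H^{1/2}(I+U)H^{1/2}.$$
This matrix lies between $0$ and $2H\preceq I$, and has the same trace as $H$. At most $(1-\kappa/4)\phi$ fractional eigenvalues remain.

Each $x_i^TMx_i$ changes by $\lesssim\varepsilon(\phi/2)\lesssim\varepsilon(f)\sqrt{f/\phi}$. The values of $\phi$ decrease geometrically and exceed $f$, so the total change is $\lesssim\varepsilon(f)$. ∎

**Proof of (b).** If $n>r^2$, a random projection has error $\lesssim\sqrt{\log(2n)/r}$ by concentration on the sphere, which suffices.

Let $n\le r^2$. On the unit sphere, $\|\cdot\|_8$ is $1$-Lipschitz with mean $\lesssim r^{-3/8}$. It exceeds its mean by $tr^{-3/8}$ with probability at most $2e^{-ct^2r^{1/4}}$. A union bound gives an orthonormal basis in which every $\|x_i\|_8\lesssim r^{-3/8}$. Let $a_i$ be the vector of squared coordinates of $x_i$ in this basis. Then $\|a_i\|_4\lesssim r^{-3/4}$.

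Start with $z=(p,\dots,p)$. While the set $J$ of fractional coordinates has size at least $32$, apply partial coloring on $J$. Use $\lambda_i=4\sqrt{\log(e+32n/|J|)}$ for the restrictions of the $a_i$, and parameter $0$ for the all-ones vector. Each round preserves the sum of $z$ and at least halves $|J|$.

If $|J|=ur$, Hölder's inequality bounds the change in $a_i^Tz$ by
$$\lambda_i|J|^{1/4}\|a_i\|_4\lesssim u^{1/8}\sqrt{\log(e+n/r)/r}.$$
These bounds sum geometrically. Finally, round the remaining coordinates while preserving their integer sum. This costs $\lesssim r^{-3/4}$. Take $M=\operatorname{diag}(z)$. ∎

### 7.4 Upper bounds in Theorems 4.2 and 4.3

If $m\le(1-\delta)d$ and $n\le\delta^2l^2/6$, then (3) holds, so $\beta_\delta(n)=0$.

For the other bounds, put $L=\log(e+n/l^2)$ and $\alpha=\delta/20$ in the padded case. Put $L=\log(e+n/l)$ and $\alpha=1$ in the unpadded case, where all constants below are absolute. Let $k_0=\lceil L/(\alpha l)\rceil$.

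Split each node with $k>k_0$ blocks into children with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ blocks. The proportions lie in $[1/3,2/3]$.

**Dimensions.** Without padding, use Lemma 3.3(b), taking all of $\mathbb R^d$ at the root. Every node then has dimension $kl$.

With padding, use Lemma 3.3(a) with $f=\alpha l\sqrt{kk_0}\ge1$. By (1), the dimension per block grows by at most $3f/k$ at a split. Along any path its total growth is at most
$$3\alpha l\sum_{j\ge0}(2/3)^{j/2}<\delta l.$$
It starts at no more than $(1-\delta)l$, so Lemma 3.1 applies.

**Norms.** In both cases, a split multiplies the squared norm per block of each vector by $1+a$, where
$$|a|\lesssim_\delta\sqrt{\frac L{lk_0}}\Big(\frac{k_0}k\Big)^{1/4}.$$
Along a path, $\sum|a|\lesssim_\delta\sqrt{L/(lk_0)}\le1$. Also $|\prod(1+a)-1|\le e^{\sum|a|}-1$. A leaf with $k$ blocks therefore carries a fraction $(k/K)(1+\theta)$ of the squared norm, with $|\theta|\lesssim_\delta\sqrt{L/(lk_0)}$.

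If $k_0=1$, the imbalance is $\lesssim_\delta\sqrt{L/l}$. If $k_0>1$, no block carries more than its leaf, so the imbalance is $\lesssim_\delta k_0\lesssim_\delta L/l$. It is always at most $K$. ∎

### 7.5 Hard databases - lower bounds in Theorems 4.2 and 4.3

Keep the notation $P_k,B_k$ from Sec. 7.2. On a fixed $m$-dimensional subspace, the compressions of the $KP_k$ sum to $KI$. So for every rotation, one of them is a positive semidefinite matrix $A$ with rank at most $l$ and trace at least $m$.

**Example 1: a subspace of dimension $2l$.** Let $m=2l$, $1\le s\le l$ and $t=\frac14\sqrt{s/l}$. Fix $A$ as above and an $l$-dimensional space $E$ containing its range.

For a uniform unit vector $x\in\mathbb R^{2l}$, write $P_Ex=\sqrt{(1+z)/2}\;u$. The vector $u$ is uniform on the unit sphere of $E$ and independent of $z$. The density of $z$ is $c_l(1-z^2)^{l/2-1}$ with $c_l\gtrsim\sqrt l$. Integrating over $[t,2t]$ gives $\mathbb P(z\ge t)\gtrsim e^{-s/4}$.

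For a standard Gaussian $g\in E$, the variable $Z=g^T(A-\frac{\operatorname{tr}A}lI)g$ has mean zero and $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Either $Z=0$, or Hölder's inequality gives
$$\mathbb P(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\mathbb EZ^4}\ge\frac1{60}.$$
In both cases $\mathbb P(u^TAu\ge2)\ge1/60$. Hence $\{x:x^TAx\ge1+t\}$ has measure $\gtrsim e^{-s/4}$.

These sets are halfspaces in the variable $xx^T$, so their VC dimension is $D\lesssim l^2$. The $\epsilon$-net theorem [20] provides $O(D\epsilon^{-1}\log(1/\epsilon))$ points meeting every such set of measure at least $\epsilon$. Thus one database of size $O(l^2e^s)$ forces one-sided imbalance at least $t$ under every rotation.

For $n\ge c_0l^2$ with $c_0$ large, this gives a lower bound $\gtrsim\min\{1,\sqrt{\log(e+n/l^2)/l}\}$. It applies to $\beta_0^+$, and to $\beta_\delta^+$ when $K\ge4$.

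**Example 2: a net.** For $n\ge5$, let $m=\min\{\lfloor\log_5n\rfloor,\lfloor d/2\rfloor\}$. Take a $1/2$-net of the unit sphere in an $m$-dimensional subspace, with at most $5^m$ points. Since $\|A\|\ge m/l$, some net point has $x^TAx\ge m/(4l)$. So for $0\le\delta\le1/2$,
$$1+\beta_\delta^+(n)\gtrsim\min\{K,(\log n)/l\}.\tag{4}$$

**Example 3: a shared direction.** Fix a unit vector $w$ and put $\omega_k=K\|P_kw\|^2$. Since $B_k^2=(K^2-2K)P_k+I$,
$$\|B_kw\|^2=(K-2)\omega_k+1.\tag{5}$$
For an integer $1\le s\le l$, split $w^\perp$ into $\lceil(d-1)/s\rceil$ orthogonal subspaces of dimension at most $s$. Let $Y$ be the union of $1/2$-nets of their spheres. The database consists of $w$ and $(w\pm y)/\sqrt2$ for $y\in Y$. Its size is at most $3d\,5^s$.

Suppose a rotation has two-sided imbalance $\beta\le1/2$. Then $|w^TB_1w|\le\beta$, and polarization gives $|y^TB_1w|\le\beta$ for $y\in Y$. The component of $B_1w$ in each subspace therefore has norm at most $2\beta$. By (5),
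$$K/2\le\|B_1w\|^2\le9\beta^2d/s.$$
Hence $\beta\ge\sqrt{s/(18l)}$, which also holds if $\beta>1/2$. For $n\ge c_0d$, we obtain $\beta_0(n)\gtrsim\min\{1,\sqrt{\log(e+n/d)/l}\}$.

**Example 4: the one-sided version.** By Kashin's theorem [21], some union $Y$ of two orthonormal bases satisfies $\sum_{y\in Y}|y^Tv|\gtrsim\sqrt d\,\|v\|$ for all $v$. Take $w$ and the nonzero vectors $w\pm y$, at most $4d+1$ in all.

Suppose the one-sided imbalance is $\beta\le1$, and let $\mathbb E_k$ denote the average over blocks. For $x=w\pm y$, the numbers $x^TB_kx$ have mean zero and are at most $4\beta$. Thus $\mathbb E_k|x^TB_kx|\le8\beta$, and polarization gives $\mathbb E_k|y^TB_kw|\le4\beta$. Summing over $Y$ yields
$$\mathbb E_k\|B_kw\|\lesssim\beta\sqrt d.$$
The $\omega_k$ lie in $[0,2]$ and have mean one. By (5), $\|B_kw\|\ge\sqrt K\omega_k/2$, so the left side is at least $\sqrt K/2$. Hence $\beta\gtrsim1/\sqrt l$. With Example 1, this proves the bound on $\beta_0^+$ in Theorem 4.3.

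**Combining the examples.** For Theorem 4.2, let $\beta=\beta_\delta^+(n)$ and $L=\log(e+n/l^2)$. For Theorem 4.3, let $\beta=\beta_0(n)$ and $L=\log(e+n/n_0)$. Examples 1 and 3 give $\beta\gtrsim\min\{1,\sqrt{L/l}\}$, which is the required bound when $L\le l$. When $L>l$, they give $\beta\gtrsim1$, and (4) yields
$$\beta\gtrsim1+\beta\gtrsim\min\{K,L/l\}.\qquad∎$$

## References

[1] R. Guo, S. Kumar, K. Choromanski, D. Simcha. Quantization based fast inner product search. arXiv:1509.01469, 2015.

[2] H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

[3] T. Ge, K. He, Q. Ke, J. Sun. Optimized product quantization. *IEEE TPAMI*, 2014.

[4] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[5] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.

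[6] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

[7] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[8] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[9] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. Preprint, 2026. Cited from memory and not used in the proofs.

[10] B. Kashin, S. Szarek. On the Gram matrices of systems of uniformly bounded functions. *Proc. Steklov Inst. Math.*, 2003.

[11] N. Alon, K. Makarychev, Y. Makarychev, A. Naor. Quadratic forms on graphs. *Invent. Math.*, 2006.

[12] D. Baralić, P. Blagojević, R. Karasev, A. Vučić. Index of Grassmann manifolds and orthogonal shadows. *Forum Math.*, 2018.

[13] B. Doerr, A. Srivastav. Multicolour discrepancies. *Combin. Probab. Comput.*, 2003.

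[14] D. Larman, C. A. Rogers. Paths in the one-skeleton of a convex body. *Mathematika*, 1970.

[15] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.

[16] R. Eldan, M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms*, 2018.

[17] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[18] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[19] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

[20] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[21] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
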